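# The Sample Complexity of Privately Preconditioning Unbounded Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private preconditioner receives samples from an arbitrary Gaussian $\mathcal N(0,\Sigma)$ in $\mathbb R^d$ and releases, under $(\varepsilon,\delta)$-differential privacy, a matrix $A$ for which $A\Sigma A^\top$ has condition number at most $\kappa$. We prove that, for every $\kappa\ge2$, the sample complexity of this task is
$$\tilde\Theta\Big(d+\frac{d^{3/2}}{\varepsilon\log\kappa}+\frac1\varepsilon\Big).$$
Earlier algorithms used at least $d^{3/2}$ samples, and earlier matching lower bounds covered only small constant $\kappa$. Our algorithm reaches condition number $e^{\sqrt d}$ in polynomial time from $\tilde O(d/\varepsilon)$ samples. It does so by breaking the affine symmetry of the problem, which we show is necessary: with $o(d^{3/2}/\varepsilon)$ samples there is no affine-equivariant private covariance estimator, however inaccurate.

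## 1 Introduction

Many differentially private estimators clip their data and add noise, so they need to know the rough shape of the distribution in advance. For a Gaussian, this knowledge is a bound $\mathbb I\preceq\Sigma\preceq K\mathbb I$. Kamath, Li, Singhal, and Ullman [KLSU19] introduced *private preconditioning* to improve such a bound using the data. Kamath, Mouzakis, Singhal, Steinke, and Ullman [KMSSU22] showed that one can start with no bound at all, using polynomial time and $\tilde O(d^{5/2}/\varepsilon)$ samples. The best known bound is now $\tilde O(d^{3/2}/\varepsilon)$ [BHS23].

Without privacy, $O(d)$ samples are enough, and Ashtiani and Liaw [AL22] asked whether the same is true with privacy. It is known that estimating $\Sigma$ to small constant spectral error takes $\tilde\Omega(d^{3/2}/\varepsilon)$ samples [Nar23]. But a preconditioner can be useful without being accurate. Its purpose is to replace an unknown, unbounded condition number by a known, finite one, and estimators such as that of [KLSU19] pay only logarithmically for what remains. The known lower bounds do not address this use, because their hard instances already have constant condition number.

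We therefore ask how many samples it takes to privately reach *any* prescribed condition number.

### 1.1 Results

Throughout, $d\ge2$, $0<\varepsilon\le1$, and $0<\delta\le\varepsilon/d^2$. A tilde hides factors of $\mathrm{polylog}(d/\varepsilon\delta)$ and never hides a dependence on $\kappa$. An algorithm must succeed with probability $2/3$ for every positive-definite $\Sigma$. An unknown mean can be removed by subtracting pairs of samples.

**Theorem 1.1.** *For every $\kappa\ge2$, the sample complexity of $(\varepsilon,\delta)$-DP preconditioning to condition number $\kappa$ is*
$$\tilde\Theta\Big(d+\frac{d^{3/2}}{\varepsilon\log\kappa}+\frac1\varepsilon\Big).$$
*The lower bound loses no logarithmic factors. Its middle term is necessary even under the promise $\mathbb I\preceq\Sigma\preceq\kappa^C\mathbb I$, for an absolute constant $C$. There is a polynomial-time algorithm that uses $\tilde O\big((d+d^{3/2}/\log\kappa)/\varepsilon\big)$ samples.*

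This answers the question of [AL22] up to logarithmic factors. With $\tilde\Theta(d/\varepsilon)$ samples, the best achievable condition number is $\exp(\tilde\Theta(\sqrt d))$. The polynomial-time algorithm is optimal whenever $\kappa\le e^{\sqrt d}$ or $\varepsilon=\Omega(1)$. In the remaining range our optimal algorithm is inefficient, and we leave an efficient one open.

| Reference | Condition number | Samples | Type |
|---|---|---|---|
| [KMSSU22] | $O(1)$ | $d^{5/2}/\varepsilon$ | Polynomial time |
| [AL22] | $O(1)$ | $d^2/\varepsilon$ | Polynomial time |
| [BHS23] | $O(1)$ | $d^{3/2}/\varepsilon$ | Polynomial time |
| [Nar23] | Small constant | $d^{3/2}/\varepsilon$ | Lower bound (for estimation) |
| This work | Any $\kappa\ge2$ | $d/\varepsilon+d^{3/2}/(\varepsilon\log\kappa)$ | Polynomial time |
| This work | Any $\kappa\ge2$ | $d+d^{3/2}/(\varepsilon\log\kappa)+1/\varepsilon$ | Upper and lower bound |

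*Table 1: Private preconditioning of unbounded Gaussians, with polylogarithmic factors omitted.*

We can describe the achievable spectra more precisely. Say that a matrix *has clusters of sizes $k_1,\dots,k_L$* if its eigenvalues can be split into groups of these sizes, with the members of each group within a factor of $2$ of one another.

**Theorem 1.2.** *Let $k_1+\dots+k_L=d$ and $\omega=(\sum_jk_j^3)^{1/2}$. A polynomial-time $(\varepsilon,\delta)$-DP algorithm with $\tilde O((d+\omega)/\varepsilon)$ samples outputs $A$ such that $A\Sigma A^\top$ has clusters of sizes $k_1,\dots,k_L$. If $\omega\ge d$, every $(\varepsilon,\delta)$-DP algorithm with this guarantee needs $\Omega(\omega/\varepsilon)$ samples.*

The problem is unchanged by an invertible linear map of the data, so it is natural to look for algorithms with the same symmetry, as [BHS23] do. Let $\mathcal M$ be an estimator that outputs a positive-definite matrix or the failure symbol $\bot$. Call it *affine-equivariant* if $\mathcal M(gX_1,\dots,gX_n)$ is distributed as $g\mathcal M(X_1,\dots,X_n)g^\top$ for every invertible $g$, where $g\bot g^\top=\bot$.

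**Theorem 1.3.** *If an affine-equivariant $(\varepsilon,\delta)$-DP estimator avoids $\bot$ with probability at least $1/2$ on Gaussian data, then it uses $\Omega(d^{3/2}/\varepsilon)$ samples.*

This theorem assumes nothing about accuracy.

### 1.2 Overview of Techniques

**The algorithm.** Split the coordinates into $L$ blocks. A covariance matrix is determined by the regression coefficients of each block on the earlier blocks, together with the $L$ residual covariances. The residual covariances are small matrices, and estimating all of them privately costs $(\sum_jk_j^3)^{1/2}/\varepsilon$ samples. For equal blocks this is $d^{3/2}/(\varepsilon L)$.

Almost all the parameters are regression coefficients, which we cannot afford to estimate accurately. We instead inflate the $j$-th residual covariance by a factor $\rho^{2(j-1)}$. Measured against this *stretched* covariance, the sensitivity of the regression coefficients falls by a factor of $\rho$, so they can be released cheaply. The resulting condition number is $\rho^{O(L)}$.

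This plan requires each sample's influence to be spread evenly over the blocks. We enforce that with a greedy filter, which produces a Cholesky factor that is stable block by block.

**The lower bound.** A fingerprinting argument compares the Fisher information that a private output can carry, about $(\varepsilon n)^2$, with the information already in the prior. The usual approach is to make the prior diffuse enough that its contribution is negligible. That is impossible here. The positive-definite cone is negatively curved, and every prior on it has Fisher information at least $R=d(d^2-1)/12$. This exceeds $(\varepsilon n)^2$ in the range we care about.

The same curvature also makes the *posterior* pay $R$ before it can concentrate at all. We construct a prior and test functions for which the two copies of $R$ cancel exactly, leaving $d^3/\log^2\kappa\lesssim(\varepsilon n)^2$. An equivariant estimator gains nothing from the prior and must pay for $R$ itself, which gives Theorem 1.3.

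### 1.3 Related Work

**Private Estimation without Prior Knowledge.** Besides the works in Table 1, efficient estimators for unbounded Gaussians appear in [KMV22, HKMN23]. We use the Gaussian sampling mechanism of [AKTVZ23]. Our filter builds on the leverage filter and graded thresholds of [BHS23], and on the greedy residual filter of [BHH+24]. The coarse preconditioner of [KMSSU22] exploits the fact that a large eigenvalue gap makes a subspace easier to release. Our stretching step creates gaps on purpose, for a related reason.

**Minimax Sample Complexity.** Fingerprinting lower bounds for Gaussian covariances appear in [KMS22, Nar23, PH24], all for accurate estimation. Lower bounds at weak accuracy are known for averaging and subspace estimation [PTU24], and for mean estimation in Mahalanobis norm [GLSUZ26]. We use the score attack of [CWZ23], in the spirit of the private van Trees argument of [CCV24].

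**Symmetry and Curvature.** James and Stein [JS61] showed that a Cholesky-based covariance estimator improves on the best affine-equivariant one. The explanation is that the triangular group is amenable and the general linear group is not [BM81]. Theorems 1.1 and 1.3 show that privacy turns this effect into a polynomial gap in sample complexity. Identity (2) below is the classical link between the radial Laplacian and the Calogero–Sutherland operator [OP83].

### 1.4 Organization of the Paper

Section 2 collects background. Section 3 constructs the stable Cholesky factor, and Section 4 uses it to build the efficient preconditioner. Section 5 proves the lower bounds. Section 6 treats very large $\kappa$ and completes the proof of Theorem 1.1.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm and $|\cdot|_\infty$ for the largest absolute entry. The letters $C$ and $c$ denote large and small absolute constants. A dataset is an $n\times d$ matrix, and neighbors differ in one row. Running time counts operations on real numbers.

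Fix $\ell=\lceil C\log(2d/\varepsilon\delta)\rceil$. Our algorithms use at most $\mathrm{poly}(d,\ell,1/\varepsilon)$ samples. We call a probability *negligible* if it is $\mathrm{poly}(n,d)\,e^{-\ell}$, and we take $C$ large enough that the negligible probabilities we meet sum to less than $\delta/100$.

### 2.1 Differential Privacy Preliminaries

Distributions $P,P'$ are *$(\varepsilon,\delta)$-close* if $P(S)\le e^\varepsilon P'(S)+\delta$ for every event $S$, and vice versa. An algorithm is $(\varepsilon,\delta)$-DP if its outputs on neighbors are $(\varepsilon,\delta)$-close [DMNS06]. We use post-processing, composition, the Gaussian mechanism, and the following tools.

**Lemma 2.1** (Subsampling [BBG18]). *Let $\varepsilon\le\varepsilon_0\le1$. Running an $(\varepsilon_0,\delta)$-DP algorithm on $n_0$ rows chosen at random without replacement from $\lceil2n_0\varepsilon_0/\varepsilon\rceil$ rows is $(\varepsilon,\delta)$-DP.*

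**Lemma 2.2** (Propose-test-release [DL09]). *Let $r\ge4\ell/\varepsilon$, and let $s(X)\in\{0,\dots,r\}$ change by at most $1$ between neighbors. Suppose $\mathcal M(X)$ and $\mathcal M(X')$ are $(\varepsilon/2,\delta/2)$-close for all neighbors with $s(X),s(X')<r$. Output $\mathcal M(X)$ if $s(X)<r$ and $s(X)+\mathrm{Lap}(2/\varepsilon)\le r/2$, and output $\bot$ otherwise. This is $(\varepsilon,\delta)$-DP, and when $s(X)=0$ the test fails with negligible probability.*

**Lemma 2.3** (Gaussian sampling, cf. [AKTVZ23]). *If $\|B^{-1}B'-\mathbb I\|_F\le c\varepsilon/\ell$, then $\mathcal N(0,BB^\top)$ and $\mathcal N(0,B'B'^\top)$ are $(\varepsilon/4,e^{-\ell})$-close.*

*Proof.* Change coordinates so that $B=\mathbb I$, and put $D=B'^\top B'-\mathbb I$. At the point $B'z$, the log-likelihood ratio is
$$\tfrac12(z^\top Dz-\operatorname{tr}D)+\tfrac12(\operatorname{tr}D-\log\det(\mathbb I+D)).$$
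For standard Gaussian $z$, the Hanson–Wright inequality bounds the first term by $O(\ell\|D\|_F)$ except with probability $e^{-\ell}$. The second term is $O(\|D\|_F^2)$. The reverse direction is symmetric. ∎

For several independent Gaussian vectors, we apply this lemma to a block-diagonal matrix, so the squared Frobenius norms add. We also use the standard fact that a $k\times N$ standard Gaussian matrix $G$ with $N\ge C(k+\ell)$ satisfies $0.9\,\mathbb I\preceq GG^\top/N\preceq1.1\,\mathbb I$ except with probability $e^{-\ell}$.

### 2.2 The Positive-Definite Cone

Give the positive-definite matrices the Riemannian metric in which a tangent vector $Z$ at $\Sigma$ has length $|Z|=\|\Sigma^{-1/2}Z\Sigma^{-1/2}\|_F$. We always represent $Z$ by the symmetric matrix $\Sigma^{-1/2}Z\Sigma^{-1/2}$. Let $x(\Sigma)\in\mathbb R^d$ list the logarithms of the eigenvalues. Put $x_{ij}=x_i-x_j$ and
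$$m_i(x)=\frac12\sum_{j\ne i}\coth\frac{x_{ij}}2,\qquad R=\frac12\binom d2+\frac12\binom d3=\frac{d(d^2-1)}{12}.$$

The following facts are standard [Hel84].

- Each map $\Sigma\mapsto A\Sigma A^\top$ with $A$ invertible is an isometry.
- The volume is proportional to $\prod_{i<j}\sinh(|x_{ij}|/2)\,dx$ times Haar measure on the eigenvectors. The logarithm of this product has gradient $m$.
- If $f$ is smooth and symmetric, then $F(\Sigma)=f(x(\Sigma))$ is smooth. Its gradient has the eigenvectors of $\Sigma$ and eigenvalues $\partial_if$. Its Laplacian is $\Delta F=\sum_i\partial_i^2f+\langle m,\nabla f\rangle$.

Our lower bounds use the quantity
$$\mathcal Ef:=2\Delta F-|\nabla F|^2-R=2\sum_i\partial_i^2f+2\langle m,\nabla f\rangle-\|\nabla f\|^2-R.\tag{1}$$
It is continuous, so we may compute it where the $x_i$ are distinct.

When $\|m\|^2$ is expanded, each pair of indices contributes $\frac12\coth^2(x_{ij}/2)$. Each triple contributes $\frac12$, by the addition formula for $\coth$. Hence $\|m\|^2=R+\frac12\sum_{i<j}\operatorname{csch}^2(x_{ij}/2)$. Also $\operatorname{div}m=-\frac12\sum_{i<j}\operatorname{csch}^2(x_{ij}/2)$, so
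$$\|m\|^2+2\operatorname{div}m=R-\frac12\sum_{i<j}\operatorname{csch}^2\frac{x_{ij}}2.\tag{2}$$

## 3 A Stable Cholesky Factor

For a set $I$ of rows of rank $d$, write $X_I=QT_I^\top$, where $Q$ has orthonormal columns and $T_I$ is lower triangular with positive diagonal. Thus $T_IT_I^\top=X_I^\top X_I$, and row $a$ of $Q$ is $q_a=T_I^{-1}X_a$. Define the *coherence* $\mu(I)=|Q|_\infty^2$, with $\mu(I)=\infty$ if the rank is less than $d$.

We first show that deleting a few rows of a matrix with low coherence barely moves its Cholesky factor.

**Lemma 3.1.** *Let $O\subseteq I$ satisfy $|O|\le k$ and $\|Q_O\|^2\le1/2$. Then $H=T_I^{-1}T_{I\setminus O}$ satisfies*
$$\tfrac12\mathbb I\preceq HH^\top\preceq\mathbb I,\qquad|H^{-1}-\mathbb I|_\infty\le3k\mu(I),\qquad\sum_{j<i}H_{ij}^2\le2k\mu(I)\ \text{ for all }i.$$

*Proof.* The first claim holds because $HH^\top=\mathbb I-Q_O^\top Q_O$. Let $a_1,\dots,a_d$ be the columns of $Q_O$, so that $\|a_j\|^2\le k\mu(I)$. Put $W_i=(\mathbb I-\sum_{j<i}a_ja_j^\top)^{-1}\preceq2\,\mathbb I$.

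Eliminate the first $i-1$ coordinates of $HH^\top$ and apply the Woodbury identity. This gives
$$H_{ii}^2=1-a_i^\top W_ia_i,\qquad(H^{-1})_{ij}=a_i^\top W_ia_j/H_{ii}\quad(j<i).$$
We have $H_{ii}^2\ge1/2$, since it is a Schur complement of a matrix that is at least $\mathbb I/2$. Also $|a_i^\top W_ia_j|\le2k\mu(I)$. The second claim follows, and the third follows from $\sum_{j<i}H_{ij}^2\le1-H_{ii}^2$. ∎

**Corollary 3.2.** *Suppose two matrices of coherence at most $\mu$ become equal after deletions as in Lemma 3.1. Let $T,T'$ be their factors, and let $E=T^{-1}T'-\mathbb I$. Then $\|\mathbb I+E\|\le\sqrt2$, and every $b\times b$ diagonal block of $E$ has Frobenius norm at most $6k\mu b$. If $6k\mu b\le1$, the entries of that block are at most $12k\mu$ in absolute value.*

*Proof.* We have $TH=T'H'$, so $\mathbb I+E=HH'^{-1}$ and $E=H(H'^{-1}-H^{-1})$. By triangularity, the same identities hold within each diagonal block. Now use $\|H\|\le1$, $\|H'^{-1}\|\le\sqrt2$, and $|H'^{-1}-H^{-1}|_\infty\le6k\mu$. For the last claim, a Neumann series shows that the block of $H$ has absolute row sums at most $2$. ∎

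The following filter looks for a large subset of low coherence.

**Algorithm 1:** $\mathrm{StableCholesky}(X)$

1. Set $r=4\ell$, $\mu_0=4\ell/n$, $\mu_t=\mu_0(1+1/r)^t$, and $J_0=[n]$.
2. For $u=0,\dots,r-1$, form $J_{u+1}$ by deleting one row of $J_u$. If the matrix $Q$ of $J_u$ has a row with $\|q_a\|^2>1/(2r)$, delete such a row. Otherwise delete a row containing an entry of $Q$ of largest magnitude. If $J_u$ is rank deficient, delete any row.
3. Let $s(X)$ be the least $t<r$ such that $\mu(J_u)\le\mu_t$ for some $u\le t$. Set $s(X)=r$ if there is none.
4. If $s(X)<r$, return $T(X)=T_{J_u}/\sqrt n$ for the least such $u$.

**Theorem 3.3.** *Let $n\ge C\ell^4d$, and let $X,X'$ be neighbors.*

1. *$|s(X)-s(X')|\le1$.*
2. *If $s(X),s(X')<r$, then every $b\times b$ diagonal block of $T(X)^{-1}T(X')-\mathbb I$, including the whole matrix, has Frobenius norm $O(\ell^2b/n)$.*
3. *For Gaussian $X$, except with negligible probability, $s(X)=0$ and $T(X)T(X)^\top=X^\top X/n$.*

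*Proof.* We have $\mu_t\le3\mu_0$ for $t\le r$, and the assumption on $n$ gives $600r^3d\mu_0\le1$.

We first show that the greedy deletions do nearly as well as any others:

> $(*)$ If $I$ omits $k\le r$ rows and $\mu(I)\le3\mu_0$, then $\mu(J_u)\le(1+\frac1{3r})\mu(I)$ for some $u\le k$.

Let $u$ be the first step at which $J_u=I$ or a row of $I$ is about to be deleted. Then $u\le k$, and $J:=J_u$ contains $I$. We may assume that $J\ne I$, so some $a\in I$ is about to be deleted. Since $X_J^\top X_J\succeq X_I^\top X_I$, we have
$$\|q_a^J\|^2\le\|q_a^I\|^2\le d\mu(I)<1/(2r).$$
Row $a$ was therefore chosen by the second rule. So every row of $J$ has squared norm at most $1/(2r)$, and $|q^J_{ai}|=\sqrt{\mu(J)}$ for some $i$.

Lemma 3.1 now applies to the deletion of $J\setminus I$ from $J$, and $q_a^J=Hq_a^I$. By Cauchy–Schwarz,
$$\sqrt{\mu(J)}\le\sqrt{\mu(I)}+\sqrt{2r\mu(J)}\sqrt{d\mu(I)}\le\sqrt{\mu(I)}+\frac{\sqrt{\mu(J)}}{10r}.$$
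This proves $(*)$.

For part 1, suppose $s(X)=t<r$, witnessed by $J_u$. Let $I$ be $J_u$ without the row where $X$ and $X'$ differ. The rows for $I$ are $H^{-1}q_a$, so Lemma 3.1 gives
$$\mu(I)\le\mu_t(1+3d\mu_t)^2\le\mu_t\Big(1+\frac1{3r}\Big).$$
The set $I$ is also a set of rows of $X'$, and it omits at most $t+1$ of them. Applying $(*)$ to $X'$ gives coherence at most $\mu_{t+1}$ within $t+1$ steps. Hence $s(X')\le t+1$, and part 1 follows by symmetry.

For part 2, the two selected matrices become equal after deleting at most $r$ rows from each. These deletions satisfy $\|Q_O\|^2\le3rd\mu_0\le1/2$, so Corollary 3.2 applies.

For part 3, the law of $X$ is invariant under rotations of $\mathbb R^n$. Each column of $Q$ is therefore a uniform unit vector, and $\Pr[\mu([n])>\mu_0]\le2nd\,e^{-2\ell}$. ∎

## 4 Private Preconditioning

### 4.1 Stretching

Split the coordinates into consecutive blocks of sizes $k_1,\dots,k_L$. For $\rho\ge1$, let $\Lambda$ be the diagonal matrix equal to $\rho^{j-1}$ on block $j$.

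**Algorithm 2:** $\mathrm{Stretch}_\rho(T)$, for lower-triangular $T$ with positive diagonal

1. Write $T=UD$, where $D=\mathrm{diag}(D_1,\dots,D_L)$ is the block-diagonal part of $T$.
2. For each $j$, draw $C\ell k_j$ vectors from $\mathcal N(0,D_jD_j^\top)$, and let $P_j$ be the square root of their empirical second moment. Put $P=\mathrm{diag}(P_1,\dots,P_L)$.
3. Put $B=U\Lambda P$. Draw $C\ell d$ vectors from $\mathcal N(0,BB^\top)$, and return their empirical second moment $\hat\Sigma$.

Step 3 uses the noisy blocks $P$ in place of $D$. As a result, its $C\ell d$ vectors incur no further privacy cost for the diagonal blocks.

**Lemma 4.1** (Privacy). *Let $T'=T(\mathbb I+E)$, and let $E_1,\dots,E_L$ be the diagonal blocks of $E$. Suppose*
$$\sum_jk_j\|E_j\|_F^2\le\frac{c\varepsilon^2}{\ell^3}\qquad\text{and}\qquad\frac{d\|E\|_F^2}{\rho^2}\le\frac{c\varepsilon^2}{\ell^3}.$$
*Then $\Pr[\mathrm{Stretch}_\rho(T)\in S]\le e^{\varepsilon/2}\Pr[\mathrm{Stretch}_\rho(T')\in S]+\delta/2$ for every event $S$.*

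*Proof.* Since $D_j'=D_j(\mathbb I+E_j)$, the first hypothesis and Lemma 2.3 show that the two laws of $P$ are $(\varepsilon/4,e^{-\ell})$-close.

Now fix the same $P$ in both executions, and put $Z=D^{-1}P$. Under the execution on $T$, we have $0.9\,\mathbb I\preceq ZZ^\top\preceq1.1\,\mathbb I$ except with negligible probability. Let $E_0$ be the block-diagonal part of $E$, and put $N=(E-E_0)(\mathbb I+E_0)^{-1}$. Since $\Lambda$ commutes with block-diagonal matrices,
$$B=T\Lambda Z,\qquad B'=T(\mathbb I+N)\Lambda Z.$$
The matrix $N$ is strictly block lower triangular. Passing from $N$ to $\Lambda^{-1}N\Lambda$ multiplies block $(i,j)$ by $\rho^{j-i}\le1/\rho$. Hence
$$\|B^{-1}B'-\mathbb I\|_F\le\|Z\|\,\|Z^{-1}\|\cdot\frac{2\|E\|_F}\rho.\tag{3}$$
By the second hypothesis and Lemma 2.3, the two executions of Step 3 are $(\varepsilon/4,e^{-\ell})$-close for such $P$. Compose the two steps and add the probability of the exceptional $P$. ∎

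**Lemma 4.2** (Accuracy). *Suppose $0.9\Sigma\preceq TT^\top\preceq1.1\Sigma$. Except with negligible probability, the eigenvalues of $\Sigma^{-1}\hat\Sigma$ split into groups of sizes $k_1,\dots,k_L$, with group $j$ contained in $[0.72,1.34]\cdot\rho^{2(j-1)}$.*

*Proof.* We have $\hat\Sigma=T\Lambda ZWZ^\top\Lambda T^\top$, where $W$ and $ZZ^\top$ both lie between $0.9\,\mathbb I$ and $1.1\,\mathbb I$. Thus $\hat\Sigma$ lies between $0.81$ and $1.21$ times $T\Lambda^2T^\top$. Apply the Courant–Fischer theorem to $v^\top\hat\Sigma v/v^\top\Sigma v$. ∎

### 4.2 Putting Everything Together

**Theorem 4.3.** *There is a polynomial-time $(\varepsilon,\delta)$-DP algorithm that uses $O(\ell^4(d+\omega)/\varepsilon)$ samples, where $\omega^2=\sum_jk_j^3$. With probability $0.99$ it outputs $A$ such that $A\Sigma A^\top$ has clusters of sizes $k_1,\dots,k_L$ and condition number at most $2L^{2(L-1)}$.*

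*Proof.* By Lemma 2.1, it suffices to give a $(1,\delta)$-DP algorithm with $n=\lceil C\ell^4(d+\omega)\rceil$ samples. Run Algorithm 1 and test $s(X)$ as in Lemma 2.2. If the test passes, compute $\hat\Sigma=\mathrm{Stretch}_\rho(T(X))$ with $\rho=L$, and output $A=\hat\Sigma^{-1/2}$.

We first prove privacy. For neighbors with scores below $r$, taken in either order, Theorem 3.3 gives
$$\sum_jk_j\|E_j\|_F^2=O\Big(\frac{\ell^4\omega^2}{n^2}\Big),\qquad\frac{d\|E\|_F^2}{L^2}=O\Big(\frac{\ell^4d^3}{L^2n^2}\Big).$$
Convexity gives $d^3/L^2\le\omega^2$, so both hypotheses of Lemma 4.1 hold with privacy parameter $1$. Lemma 2.2 then gives privacy.

Accuracy follows from Theorem 3.3(3) and Lemma 4.2, because the eigenvalues of $A\Sigma A^\top$ are the reciprocals of those of $\Sigma^{-1}\hat\Sigma$. ∎

Given $\kappa$, choose the largest $L\le d$ with $2L^{2(L-1)}\le\kappa$, and use nearly equal blocks. Then $\omega\le2d^{3/2}/L$ and $L=\Omega(\min\{d,\log\kappa/\log d\})$. This proves the polynomial-time claims of Theorems 1.1 and 1.2.

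## 5 Lower Bounds

### 5.1 The Hard Prior

Fix $K>1$ and divide $[0,\log K]$ into $d$ equal intervals, with midpoints $z_1,\dots,z_d$. Put $w=\log K/(2d)$. Draw the $x_i$ independently, with densities
$$\frac2w\cos^2\frac{\pi(x_i-z_i)}w\quad\text{on }|x_i-z_i|\le w/2,$$
and call their joint density $p$. Let $\Sigma$ have eigenvalues $e^{x_i}$ and Haar-random eigenvectors, so that $\mathbb I\preceq\Sigma\preceq K\mathbb I$.

Let $\nu$ be the density of $\Sigma$ with respect to Riemannian volume. It is continuously differentiable and compactly supported. Put $\xi=-\nabla\log\nu$.

**Lemma 5.1.** $\mathbb E|\xi|^2\le R+16\pi^2d^3/\log^2K$.

*Proof.* By Section 2.2, the eigenvalues of $\xi$ are the entries of $m-\nabla\log p$. Integration by parts gives
$$\mathbb E|\xi|^2=\mathbb E\big[\|m\|^2+2\operatorname{div}m\big]+\mathbb E\|\nabla\log p\|^2.$$
The first term is at most $R$ by (2). The second equals $4\pi^2d/w^2$. ∎

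### 5.2 A Fingerprinting Lemma

**Lemma 5.2.** *Let $f$ be smooth and symmetric, with $|\nabla f|_\infty\le\beta$ and $\mathcal Ef$ bounded below. Draw $\Sigma\sim\nu$, and let an $(\varepsilon,\delta)$-DP algorithm output an invertible $A$ from $n$ samples of $\mathcal N(0,\Sigma)$. Then*
$$\mathbb E\big[\mathcal Ef(x(A\Sigma A^\top))\big]\le\frac{16\pi^2d^3}{\log^2K}+2\varepsilon^2n^2+8\delta nd\beta.$$

*Proof.* Put $F_A(\Sigma)=f(x(A\Sigma A^\top))$ and $V=\nabla F_A(\Sigma)$. If $\Sigma^{1/2}A^\top A\Sigma^{1/2}=O\,\mathrm{diag}(e^x)\,O^\top$, then
$$V=O\,\mathrm{diag}(\nabla f(x))\,O^\top,\tag{4}$$
so $\|V\|\le\beta$. Since congruence by $A$ is an isometry, $\mathcal Ef(x)=2\Delta F_A-|V|^2-R$.

Let $p_\Sigma(X)$ be the likelihood and let $y_a=\Sigma^{-1/2}X_a$. The score $\nabla\log p_\Sigma(X)$ is $S=\sum_aS_a$, where $S_a=\frac12(y_ay_a^\top-\mathbb I)$. For fixed $X$ and $A$, the divergence of $\nu(\Sigma)p_\Sigma(X)\nabla F_A$ integrates to zero over $\Sigma$. Integrating also over $X$ and the algorithm's randomness gives
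$$\mathbb E\,\Delta F_A=\mathbb E\langle V,\xi\rangle-\mathbb E\langle V,S\rangle.\tag{5}$$
The order of integration can be exchanged because $V$ is bounded and $\Delta F_A$ is bounded below.

Next we use privacy. Put $W=V-\mathbb E[V\mid\Sigma]$, and condition on $\Sigma$. The law of $A$ given $X_a$ is $(\varepsilon,\delta)$-close to the law of $A$ averaged over $X_a$. The expectations of a bounded function $g$ under these two laws therefore differ by at most $2\varepsilon\,\mathbb E|g|+2\delta\sup|g|$, where $\mathbb E|g|$ uses the averaged law.

Apply this to $g(A)=\langle W,S_a\rangle$, and then average over $X_a$. When $A$ is independent of $X_a$, this variable has mean zero and second moment $\frac12\mathbb E[|W|^2\mid\Sigma]$. Also $\sup|g|\le\beta(\|y_a\|^2+d)$, which has mean $2\beta d$. Summing over $a$ and averaging over $\Sigma$, we obtain
$$|\mathbb E\langle V,S\rangle|=|\mathbb E\langle W,S\rangle|\le\sqrt2\,\varepsilon n\sqrt{\mathbb E|W|^2}+4\delta nd\beta.\tag{6}$$

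Finally, let $v^2=\mathbb E|V-\xi|^2$. Since $\xi$ is a function of $\Sigma$, we have $\mathbb E|W|^2\le v^2$. By (5) and (6),
$$\mathbb E\,\mathcal Ef=\mathbb E|\xi|^2-R-v^2-2\mathbb E\langle V,S\rangle\le\big(\mathbb E|\xi|^2-R\big)+\big(2\sqrt2\,\varepsilon nv-v^2\big)+8\delta nd\beta.$$
Lemma 5.1 bounds the first term, and the second is at most $2\varepsilon^2n^2$. ∎

### 5.3 The Condition Number

Define the *spread* of a positive-definite matrix to be $\frac1d\sum_i|x_i-\bar x|$, where $\bar x$ is its mean log-eigenvalue. A matrix with condition number $\kappa$ has spread at most $\log\kappa$. In this subsection and the next, we replace any singular or failed output by $\mathbb I$.

**Theorem 5.3.** *Let $0<\alpha\le d^{3/2}$. Suppose that, whenever $\mathbb I\preceq\Sigma\preceq e^{C\alpha}\mathbb I$, an $(\varepsilon,\delta)$-DP algorithm makes the spread of $A\Sigma A^\top$ at most $\alpha$ with probability $2/3$. Then $n=\Omega(d^{3/2}/(\varepsilon\alpha))$.*

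*Proof.* For a parameter $t>0$, take $f=f_0+\phi$, where
$$f_0(x)=\sum_{i<j}\log\frac{\sinh(x_{ij}/2)}{x_{ij}/2},\qquad\phi(x)=t\sum_ih(x_i-\bar x),\qquad h(z)=\sqrt{\alpha^2+z^2}.$$
These functions are smooth and symmetric. They satisfy $|\nabla f_0|_\infty\le d/2$, $|\nabla\phi|_\infty\le2t$, and $\|\nabla\phi\|^2\le t^2d$.

Let $a_i=\sum_{j\ne i}1/x_{ij}$, so that $\nabla f=m+u$ with $u=\nabla\phi-a$. Equations (1) and (2) give
$$\mathcal Ef=-\frac12\sum_{i<j}\operatorname{csch}^2\frac{x_{ij}}2+2\operatorname{div}u-\|u\|^2.$$
The terms of $\|a\|^2$ with three distinct indices cancel, so $\|a\|^2=-\operatorname{div}a=2\sum_{i<j}x_{ij}^{-2}$. Therefore
$$\mathcal Ef=\sum_{i<j}\Big(\frac2{x_{ij}^2}-\frac12\operatorname{csch}^2\frac{x_{ij}}2\Big)+2\sum_i\partial_i^2\phi+2\sum_{i<j}\frac{\partial_i\phi-\partial_j\phi}{x_{ij}}-\|\nabla\phi\|^2.\tag{7}$$
Every term in the three sums is nonnegative, since $|\sinh z|\ge|z|$ and $h$ is convex. Thus $\mathcal Ef\ge-t^2d$ everywhere.

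If the spread is at most $\alpha$, more than $d/2$ indices have $|x_i-\bar x|\le2\alpha$. These indices form at least $d^2/16$ pairs. Since $h''\ge1/(12\alpha)$ on $[-2\alpha,2\alpha]$, each such pair contributes at least $t/(6\alpha)$ to (7). Taking $t=d/(288\alpha)$ gives
$$\mathbb E\,\mathcal Ef\ge\frac23\cdot\frac{td^2}{96\alpha}-t^2d=t^2d.$$

Put $\tau=t\sqrt d=d^{3/2}/(288\alpha)$, and apply Lemma 5.2 with $\log K=C\alpha$. For large $C$, the first term there is at most $\tau^2/2$. Using $\delta\le\varepsilon/d^2$, we find
$$\tau^2/2\le2(\varepsilon n)^2+8\varepsilon n(1+2\tau).$$
Since $\tau\ge1/288$, this forces $\varepsilon n=\Omega(\tau)$. ∎

The other two terms of Theorem 1.1 are elementary.

**Lemma 5.4.** *For every finite $\kappa\ge2$, private preconditioning requires $n\ge1/(9\varepsilon)$ and $n\ge d-1$.*

*Proof.* If one matrix $A$ succeeds for both $\Sigma$ and $\Sigma'$, then the eigenvalues of $\Sigma^{-1}\Sigma'$ are within a factor $\kappa^2$ of each other. So no output succeeds for both $\mathbb I$ and $\mathrm{diag}(\kappa^3,1,\dots,1)$, and the two output laws have total variation distance at least $1/3$. Privacy bounds this distance by $3\varepsilon n$, which proves the first claim.

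Now suppose $n\le d-2$. Take $\Sigma=\mathbb I-(1-\eta)uu^\top$ for a uniform unit vector $u$. Given $X$, the law of $u$ is invariant under rotations of $\ker X$, a space of dimension at least $2$. As $\eta\to0$, the distance from $u$ to $\ker X$ tends to zero in probability. By the first observation, the lines $\mathbb Ru$ for which a given $A$ succeeds lie within angle $O(\kappa\sqrt\eta)$ of each other. The success probability therefore tends to zero. ∎

### 5.4 Clusters of Eigenvalues

*Proof of the lower bound in Theorem 1.2.* Take $f_1=\sum_{i<j}\log\cosh(x_{ij}/2)$, and write $t_{ij}=\tanh(x_{ij}/2)$ and $s_{ij}=\operatorname{sech}(x_{ij}/2)$. Then $\partial_if_1=\frac12\sum_jt_{ij}$, so $|\nabla f_1|_\infty\le d/2$. We claim that
$$\mathcal Ef_1=\frac32\sum_{i<j}s_{ij}^2+\sum_{i<j<k}s_{ij}s_{jk}s_{ik}.\tag{8}$$

Expand $\mathcal Ef_1+R$ using (1). Each pair contributes $s_{ij}^2+1-t_{ij}^2/2=\frac12+\frac32s_{ij}^2$.

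For a triple, write $\lambda_i=e^{x_i}$ and $\Pi=(\lambda_i+\lambda_j)(\lambda_j+\lambda_k)(\lambda_i+\lambda_k)$. Then $t_{ij}=(\lambda_i-\lambda_j)/(\lambda_i+\lambda_j)$, and $\theta:=s_{ij}s_{jk}s_{ik}=8\lambda_i\lambda_j\lambda_k/\Pi$. Summing over the six orderings of the triple gives
$$\sum\frac{t_{ij}}{t_{ik}}=\frac2\Pi\sum_{\rm cyc}\lambda_j(\lambda_i+\lambda_k)^2=2+\theta,$$
$$\sum t_{ij}t_{ik}=\frac2\Pi\sum_{\rm cyc}(\lambda_i-\lambda_j)(\lambda_i-\lambda_k)(\lambda_j+\lambda_k)=2-2\theta.$$
The triple thus contributes $\frac12(2+\theta)-\frac14(2-2\theta)=\frac12+\theta$. The constants $\frac12$ add up to $R$, which proves (8).

All terms of (8) are nonnegative, and $s_{ij}\ge0.9$ within a cluster. A cluster of size $k$ contains $(k^3-k)/6$ pairs and triples in total. On success we therefore have $\mathcal Ef_1\ge c(\omega^2-d)\ge c\omega^2/2$. Lemma 5.2 with $K\to\infty$ now gives $c\omega^2/3\le2(\varepsilon n)^2+4\varepsilon n$, so $n=\Omega(\omega/\varepsilon)$. ∎

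### 5.5 Equivariant Estimators

*Proof of Theorem 1.3.* Use $f_1$, any $K>1$, and $A=\hat\Sigma^{-1/2}$. When the output is $\bot$, set $F_A=0$. Equations (5) and (6) remain valid.

By equivariance, the law of $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$ given $\Sigma$ is invariant under orthogonal conjugation. By (4), $\mathbb E[V\mid\Sigma]$ is then a multiple of $\mathbb I$. Its trace is zero because $\sum_i\partial_if_1=0$. Hence $\mathbb E[V\mid\Sigma]=0$, so $W=V$ and $\mathbb E\langle V,\xi\rangle=0$.

By (8), $2\Delta F_A-|V|^2\ge R$ whenever the output is not $\bot$. Equations (5) and (6) give
$$\frac R2\le\mathbb E\big[2\Delta F_A-|V|^2\big]=-2\mathbb E\langle V,S\rangle-\mathbb E|V|^2\le2(\varepsilon n)^2+4\varepsilon n.$$
Since $R=d(d^2-1)/12$, the theorem follows. ∎

## 6 Very Large Condition Numbers

It remains to replace the term $d/\varepsilon$ in the upper bound by $d+1/\varepsilon$. We keep Algorithm 2 and replace the greedy filter by a local version of McShane's Lipschitz extension [McS34]. This step is not computationally efficient.

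**Lemma 6.1.** *Let $r=\lceil4\ell/\varepsilon\rceil$ and $\mu_0=4\ell/n$, and let the blocks have size at most $b$. Suppose $n\ge C(d+r\ell)$, and either $b=1$ or $br^2\mu_0\le c$. Then there are a score $s(X)\in\{0,\dots,r\}$ of sensitivity $1$ and a triangular factor $T(X)$ with the following properties.*

1. *For neighbors with scores below $r$, the matrix $E=T(X)^{-1}T(X')-\mathbb I$ has $\|E\|=O(1)$, and its diagonal blocks have entries $O(\mu_0)$.*
2. *For Gaussian $X$, except with negligible probability, $s(X)=0$ and $T(X)T(X)^\top=X^\top X/n$.*

*Proof.* Call a dataset $Y$ *good* if it has coherence at most $\mu_0$ and $\|Q_O\|^2\le1/2$ whenever $|O|\le5r$. Gaussian data is good except with negligible probability. Indeed, after whitening, its least singular value is at least $0.9\sqrt n$, while a union bound shows that every $5r$ rows have norm $O(\sqrt{d+r\ell})$.

Let $s(X)$ be the Hamming distance to the good datasets, capped at $r$. If $s(X)<r$, choose a nearest good dataset $Y_0$. The good set is semialgebraic, so the choice can be made measurably. For good $Y$, let $T_Y$ be the Cholesky factor of $Y^\top Y/n$, and let $D_Y$ be its block-diagonal part.

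Suppose first that $br^2\mu_0\le c$, and put $e(Y)=D_{Y_0}^{-1}D_Y-\mathbb I$. Corollary 3.2 gives $|e(Y)|_\infty\le12\mu_0\operatorname{dist}(Y,Y_0)$ up to distance $5r$. For each position $(i,j)$ with $j\le i$ inside a diagonal block, define
$$G_{ij}=\inf\{e(Y)_{ij}+24\mu_0\operatorname{dist}(X,Y):Y\text{ good},\ \operatorname{dist}(X,Y)\le4r\}.$$
Set the other entries of $G$ to zero, and let $T(X)=T_{Y_0}(\mathbb I+G)$. We have $|G|_\infty=O(r\mu_0)$, and $G=0$ when $X$ is good. This proves part 2.

A candidate $Y$ at distance $k\ge3r$ from $X$ has value at least $24\mu_0k-12\mu_0(k+r)\ge24\mu_0r$, which is no better than the value of $Y_0$. So each infimum may be restricted to distance $3r$, and all the remaining candidates are also available to a neighbor $X'$.

Write $D_{Y_0}^{-1}D_{Y_0'}=\mathbb I+\Gamma$, so that $|\Gamma|_\infty=O(r\mu_0)$. For a candidate available to both datasets,
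$$e(Y)=\Gamma+e'(Y)+\Gamma e'(Y).$$
The last term has entries $O(br^2\mu_0^2)=O(\mu_0)$. Taking infima in both directions gives $|G-\Gamma-G'|_\infty=O(\mu_0)$. The block-diagonal part of $E$ equals
$$(\mathbb I+G)^{-1}(\Gamma+G'-G+\Gamma G'),$$
so its entries are $O(\mu_0)$. Corollary 3.2 also gives $\|T_{Y_0}^{-1}T_{Y_0'}\|\le\sqrt2$, and hence $\|E\|=O(1)$.

If $b=1$, use $e(Y)=\log(D_{Y_0}^{-1}D_Y)$ and $T(X)=T_{Y_0}\exp(G)$ instead. Lemma 3.1 gives the same bound on $e(Y)$. With $\Gamma=\log(D_{Y_0}^{-1}D_{Y_0'})$, we have $e(Y)=\Gamma+e'(Y)$ exactly, so the argument needs no condition on $r^2\mu_0$. ∎

*Proof of Theorem 1.1.* Theorem 5.3 and Lemma 5.4 give the lower bound. When $\log\kappa>d^{3/2}$, the middle term is below $1/\varepsilon$, and the proof of that term uses only $\mathbb I\preceq\Sigma\preceq\kappa^3\mathbb I$.

For the upper bound, put $L=\lfloor\log\kappa/(C\ell)\rfloor$. If $L<\sqrt d$, the bound of Section 4 already has the required form. Two cases remain.

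*Case $\sqrt d\le L\le d$.* Use $L$ nearly equal blocks, privacy parameter $\varepsilon_0=\max\{\varepsilon,\sqrt d/L\}$, and $n_0=C\ell^3d$ samples. Then $br^2=O(\ell^2L)=O(\ell^2d)$, so Lemma 6.1 applies. It gives
$$\sum_jk_j\|E_j\|_F^2=O(\mu_0^2d^3/L^2)\le c\varepsilon_0^2/\ell^3,\qquad\|E\|_F^2=O(d).$$
Lemma 4.1 therefore applies with $\rho=C\ell^{3/2}d/\varepsilon_0$, and Lemma 2.2 gives privacy. By Lemma 4.2, the condition number is at most $2\rho^{2L}\le\kappa$. Lemma 2.1 converts this to an $(\varepsilon,\delta)$-DP algorithm with
$$O(n_0\varepsilon_0/\varepsilon)=\tilde O\big(d+d^{3/2}/(\varepsilon\log\kappa)\big)$$
samples.

*Case $L>d$.* Use $d$ blocks of size one and Lemma 6.1 with $n\ge C(d+\ell^2/\varepsilon)$. The vector $(\log D_j)_j$ has Euclidean sensitivity $O(\mu_0\sqrt d)$. Replace Step 2 of Algorithm 2 by the Gaussian mechanism on this vector:
$$P_j=D_je^{\sigma g_j},\qquad g_j\sim\mathcal N(0,1),\qquad\sigma=C\mu_0\sqrt{d\ell}/\varepsilon.$$
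Except with negligible probability, $\|Z\|$ and $\|Z^{-1}\|$ are at most $e^{2\sigma\sqrt\ell}$. By (3), the proof of Lemma 4.1 goes through with $\rho=Ce^{4\sigma\sqrt\ell}\ell^{3/2}d/\varepsilon$, and Lemma 2.2 again gives privacy. As in Lemma 4.2, every log-eigenvalue of $\Sigma^{-1}\hat\Sigma$ has magnitude
$$O(d\log\rho)=O\big(d\ell+\ell^2d^{3/2}/(\varepsilon n)\big).$$
This is at most $\frac12\log\kappa$ once $n\ge C\ell^2d^{3/2}/(\varepsilon\log\kappa)$. ∎

The same arguments give the minimax rates for covariance estimation below $d^{3/2}/\varepsilon$ samples.

**Corollary 6.2.** *Let $(d+1/\varepsilon)\ell^C\le n\le cd^{3/2}/\varepsilon$. Consider the best error that an $(\varepsilon,\delta)$-DP estimator $\hat\Sigma$ can guarantee with probability $2/3$. In the distance $\|x(\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2})\|_p$, for any $1\le p\le\infty$, this error is $\tilde\Theta(d^{3/2+1/p}/(\varepsilon n))$. In the divergence $\mathrm{KL}(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\hat\Sigma))$, it is $\tilde\Theta(d^{5/2}/(\varepsilon n))$.*

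*Proof.* Our algorithms give $\kappa^{-1}\Sigma\preceq\hat\Sigma\preceq\kappa\Sigma$ with $\log\kappa=\tilde O(d^{3/2}/(\varepsilon n))$. This bounds $\|x\|_p$, and the estimate $\kappa\hat\Sigma$ has KL divergence at most $d\log\kappa$.

Conversely, the spread is at most $2d^{-1/p}\|x\|_p$, and the KL divergence is $\frac12\sum_i(e^{x_i}-1-x_i)\ge\frac12(\|x\|_1-d)$. Both lower bounds follow from Theorem 5.3. ∎

## References

- [AKTVZ23] D. Alabi, P. Kothari, P. Tankala, P. Venkat, F. Zhang. Privately estimating a Gaussian: efficient, robust and optimal. STOC 2023.
- [AL22] H. Ashtiani, C. Liaw. Private and polynomial time algorithms for learning Gaussians and beyond. COLT 2022. arXiv:2111.11320.
- [BBG18] B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. NeurIPS 2018.
- [BHH+24] G. Brown, J. Hayase, S. Hopkins, W. Kong, X. Liu, S. Oh, J. Perdomo, A. Smith. Insufficient statistics perturbation: stable estimators for private least squares. COLT 2024.
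- [BHS23] G. Brown, S. Hopkins, A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. COLT 2023.
- [BM81] J. Bondar, P. Milnes. Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups. Z. Wahrsch. Verw. Gebiete, 1981.
- [CCV24] T. Cai, A. Chakraborty, L. Vuursteen. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. Preprint, 2024.
- [CWZ23] T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. Preprint, 2023.
- [DL09] C. Dwork, J. Lei. Differential privacy and robust statistics. STOC 2009.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [GLSUZ26] R. Gaucher, E. Linder, A. Smith, J. Ullman, L. Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615.
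- [Hel84] S. Helgason. *Groups and Geometric Analysis.* Academic Press, 1984.
- [HKMN23] S. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. STOC 2023.
- [JS61] W. James, C. Stein. Estimation with quadratic loss. Fourth Berkeley Symposium, 1961.
- [KLSU19] G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. COLT 2019.
- [KMS22] G. Kamath, A. Mouzakis, V. Singhal. New lower bounds for private estimation and a generalized fingerprinting lemma. NeurIPS 2022.
- [KMSSU22] G. Kamath, A. Mouzakis, V. Singhal, T. Steinke, J. Ullman. A private and computationally-efficient estimator for unbounded Gaussians. COLT 2022. arXiv:2111.04609.
- [KMV22] P. Kothari, P. Manurangsi, A. Velingker. Private robust estimation by stabilizing convex relaxations. COLT 2022.
- [McS34] E. McShane. Extension of range of functions. Bull. Amer. Math. Soc., 1934.
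- [Nar23] S. Narayanan. Better and simpler lower bounds for differentially private statistical estimation. Preprint, 2023.
- [OP83] M. Olshanetsky, A. Perelomov. Quantum integrable systems related to Lie algebras. Physics Reports, 1983.
- [PH24] V. Portella, N. Harvey. Lower bounds for private estimation of Gaussian covariance matrices under all reasonable parameter regimes. arXiv:2404.17714.
- [PTU24] N. Peter, E. Tsfadia, J. Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. COLT 2024.
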